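\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{known}{Theorem}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
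\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bTh}{\boldsymbol{\Theta}}

\title{The number of responses needed to embed black-box generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box generative models can be compared only through their responses, and responses are expensive. The \textit{Data Kernel Perspective Space embedding} represents each of $n$ such models by a vector, computed from the mean responses to a set of queries. We determine, up to universal constants, how many responses are needed to recover a $d$-dimensional embedding to root mean square error $\eps$ when every call may be chosen adaptively. For bounded responses, all $d\le n$ and $n\ge\log^6(1/\eps)$, the answer is
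\[
\frac{d\,\big(n+d\log\log(1/\eps)\big)}{\eps^2}.
\]
No eigengap, condition number or signal-to-noise condition is involved. We also find the exact trade-off between queries and replicates in the usual design, which replicates all sampled queries equally. With no assumption on the rank, that design costs $n^2\eps^{-3}$, the best non-adaptive design costs $n^2\eps^{-2}\log(1/\eps)$, and the best adaptive design costs $n^2\eps^{-2}\log\log(1/\eps)$.
\end{abstract}

\section{Introduction}
Generative models now come in large families of fine-tuned, merged and prompted variants, whose weights are often unavailable. To study such a family statistically, \citet{helm24} introduced the Data Kernel Perspective Space (DKPS). Each of $n$ models answers each of $m$ queries $r$ times, and multidimensional scaling of the averaged responses gives one vector, or \textit{perspective}, per model. \citet{ach24} proved consistency of these vectors. They have since been used for classifying models \citep{helm26b} and for predicting benchmark scores from few queries \citep{helm26a}.

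\citet{ach25} asked how many responses a given accuracy requires. They proved a concentration bound for classical scaling, assuming strongly log-concave sample means, a population configuration of constant rank, and a smallest nonzero eigenvalue that exceeds the noise. They left open whether the last two assumptions can be removed, and how a budget should be divided between $m$ and $r$.

In this paper, we find the required number of responses, optimized over all estimators and all ways of collecting data. The upper bound needs only bounded responses, and the lower bound holds against fully adaptive procedures. We also find the best $m$ and $r$, and show that at high accuracy even the best choice loses a polynomial factor. The reason is that directions of different strength in the perspective space need different numbers of replicates. The optimal method uses many replication levels at once and shares each level among many pairs of directions. The unavoidable cost of this sharing is a factor $\log\log(1/\eps)$.

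Mathematically, the closest work falls into three groups. The first studies spectral methods and classical scaling for a given noisy matrix \citep{cai18,abbe22,zhang22,vish25}. There the data are not chosen by the statistician. The quadratic noise term in our analysis of equal replication is of the kind identified by \citet{cai18}.

The second group concerns nested simulation. \citet{sun11} optimize equal replication for the variance of a scalar conditional mean. Multilevel and adaptive replication were developed by \citet{giles19} and \citet{lee21}. Recently, \citet{liu27} showed that unequal replication improves the rate for estimating a distribution of means, and that adaptivity does not help further. \citet{nguyen27} constructed scalar functionals whose adaptive and non-adaptive costs differ by an iterated logarithm. From this literature we take geometric replication levels, and screening followed by randomized continuation. Our iterated logarithm has a different source, namely the interaction between eigenspaces.

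The third group is quantum state tomography in Bures distance, where an estimate is refined one eigenvalue scale at a time \citep{chen23,flammia24}. We borrow that strategy and the weighted norm underlying the Bures $\chi^2$-divergence. The new ingredients here are the rule that spreads each pair of eigenspaces over replication levels (Proposition~\ref{p:gram}) and the information bound that matches it (Proposition~\ref{p:fisher}).

Section~\ref{s:back} formulates the problem and Section~\ref{s:method} describes the method. The results are stated in Section~\ref{s:results} and discussed in Section~\ref{s:disc}. All proofs are in Section~\ref{s:app}.

\subsection{Notations}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\bH_n=\bI_n-\mathbf 1\mathbf 1^T/n$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

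For $\bX\succeq0$, the matrix $[\bX]_d$ is obtained by setting all but the $d$ largest eigenvalues to zero. If $\bX=\bF\bF^T$ and $\bX'=\bF'\bF'^T$, with the factors padded by zero columns to a common width, their Bures--Wasserstein distance is
\[
\beta(\bX,\bX')=\min_{\bW\text{ orthogonal}}\|\bF\bW-\bF'\|_F .
\]
Its basic properties are listed in Theorem~\ref{k:bw}. For $\bA\succ0$ with eigenvalues $\alpha_a$, we put $\|\bX\|_\bA^2=\sum_{a,b}X_{ab}^2/(\alpha_a+\alpha_b)$, with entries taken in an eigenbasis of $\bA$. This is a Hilbert norm, and
\begin{equation}\label{e:norm}
\|\bX\|_\bA=\|\bX^T\|_\bA\le\|\bA^{-1/2}\bX\|_F .
\end{equation}

\section{Background and Motivation}\label{s:back}
There are $n$ generative models and a pool of $M$ queries, which may be arbitrarily large. A call to model $i$ on query $j$ returns a vectorized response in $\R^p$, drawn afresh from an unknown distribution $F_{ij}$ with mean $\bmu_{ij}$. The target is that of \citet{ach25}. Let
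\[
\Delta_{ii'}^2=\frac1M\sum_{j=1}^M\|\bmu_{ij}-\bmu_{i'j}\|^2,\qquad
\bB=-\tfrac12\bH_n(\Delta_{ii'}^2)_{i,i'}\bH_n .
\]
The true perspectives are the rows of a matrix $\bpsi$ with $\bpsi\bpsi^T=\bB$. Equivalently,
\[
\bG:=\frac{\bB}{n}=\frac1M\sum_{j=1}^M\bY_j\bY_j^T,\qquad
\bY_j=n^{-1/2}\bH_n[\bmu_{1j}|\cdots|\bmu_{nj}]^T .
\]
We measure the root mean square error per model after the best rotation:
\[
\ell(\hat\bpsi,\bpsi)=n^{-1/2}\min_\bW\|\hat\bpsi\bW-\bpsi\|_F=\beta(\hat\bpsi\hat\bpsi^T/n,\bG).
\]
The smallest error of any configuration in $\R^d$ is $\tau_d$, where $\tau_d^2=n^{-1}\sum_{k>d}\lambda_k(\bB)$.

A \textit{procedure with budget $N$} makes at most $N$ calls on every run and outputs $\hat\bpsi$. It may choose each pair $(i,j)$ using all earlier responses and a random seed. It is \textit{non-adaptive} if the calls depend on the seed only. It is \textit{balanced with parameters $(m,r)$} if it draws $m$ queries independently and uniformly from the pool and has every model answer each of them $r$ times, so that $N=nmr$. In each case the estimator is arbitrary.

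The following heuristic explains the results. Consider two directions in $\R^n$ in which $\bB$ has eigenvalues $\lambda>\lambda'$. A query replicated $r$ times measures their cross term at full efficiency when $1/\lambda\lesssim r\lesssim1/\lambda'$. With fewer replicates both directions are buried in noise. With more, both are already resolved and a new query would be more useful. Now let the spectrum be spread over $K\asymp\log(1/\eps)$ dyadic scales. A typical pair of directions that are $u$ scales apart can then use only a fraction $u/K$ of the budget. Averaging $K/u$ over all pairs gives $\log K$.

\section{Description of the multilevel embedding method}\label{s:method}
Fix $d\le n$ and $\eps\in(0,1]$, and put
\[
L=\lceil\log_2(4/\eps)\rceil,\qquad n_*=n+L^6,\qquad w_*=n_*/L^2 .
\]
The method works in stages. A stage has a target accuracy $\delta\in[\eps/2,1]$ and starts from a \textit{pilot} $\tilde\bG\succeq0$ of rank at most $d$. We call the pilot \textit{good} if $\beta(\tilde\bG,\bG)\le2\delta$. Let $\bA=\tilde\bG+(\delta^2/d)\bI$. Below, $c_0$ is a small universal constant and $C_1,C_2,C_3$ are large ones, chosen in this order.

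\paragraph{Probes.} To \textit{probe} query $j$, choose a model $i$ uniformly, obtain one response $\mathbf x$, and form $\bZ=\sqrt n\,\bH_n\mathbf e_i\mathbf x^T$, where $\mathbf e_i$ is a coordinate vector. Then $\E\bZ=\bY_j$.

\paragraph{Levels and blocks.} Let $a_h=2^h\delta^2/(2n_*)$ for $0\le h\le K$, where $K$ is the least integer with $w_*a_K\ge1$. Thus $3\le K\le CL$. Level $h$ will use about $1/a_h$ probes per query.

Let $\bP_0$ project onto $\ker\tilde\bG$. For $k\ge1$, let $\bP_k$ project onto the eigenvectors of $\bA$ in the range of $\tilde\bG$ with eigenvalue in $[a_k,2a_k)$, or in $[a_K,\infty)$ if $k=K$. Since $a_1\le\delta^2/d$, these projections sum to $\bI$. Write $d_k$ for their ranks. Define a probability vector $\nu$ on $\{0,\dots,K\}$ and weights $w_l$ by
\[
\nu_h\propto\frac1K+2^{-h/2}+\frac1d\sum_{k=1}^Kd_k2^{-|h-k|/2},\qquad
w_0=n_*,\qquad w_l=w_*+12d\nu_l\quad(l\ge1).
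\]
Put $\nu[l,k]=\nu_l+\dots+\nu_k$. The normalizing sum is at most $12$, so
\begin{equation}\label{e:nu}
\nu_0\ge\tfrac1{12},\quad \nu_h\ge\tfrac1{12K},\quad \nu_k\ge\tfrac{d_k}{12d}\ \ (k\ge1),\quad
\nu_{h+1}\le2\nu_h,\quad w_l\ge\max(d_l,w_*).
\end{equation}

\paragraph{Screening.} On a particular query, a block may be much stronger than it is on average. To \textit{screen} a query at level $h$, form $\lceil C_1L\rceil$ independent pairs $(\bar\bZ,\bar\bZ')$, each member being an average of $\lceil C_1/(a_h\sqrt{w_*})\rceil$ fresh probes. Block $l<h$ is \textit{flagged at level $h$} if $\langle\bP_l\bar\bZ,\bP_l\bar\bZ'\rangle>w_la_h$ for more than half of the pairs. Let $J_l$ be the highest level at which block $l$ is flagged, with $J_l=l$ if there is none.

\paragraph{Sharing the levels.} For $l\le k$, we spread the estimation of $\bP_k\bG\bP_l$ over levels $l,\dots,k$ in proportion to $\nu$. Any share below $J_l$ is moved up to $J_l$. The resulting coefficients, and the probability of continuing at level $h$, are
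\begin{equation}\label{e:coef}
c_{klh}=\frac1{\nu[l,k]}\sum_{i=l}^k\nu_i\,\mathbb I\{\max(i,J_l)=h\},\qquad
\pi_h=\max_l\sum_{i=l}^K\nu_i\,\mathbb I\{\max(i,J_l)=h\}.
\end{equation}
Both are determined by the screenings at levels $h,\dots,K$.

\begin{algorithm}[H]
\caption{Gram$(\tilde\bG,\delta,N_0)$}\label{a:gram}
\begin{algorithmic}[1]
\State For each $h=0,\dots,K$, average $\lceil N_0a_h\rceil$ independent copies of the matrix $\bT_h$ defined in steps 2 and 3.
\State Draw a query uniformly, screen it at levels $h,\dots,K$, and compute \eqref{e:coef}.
\State With probability $1-\pi_h$, set $\bT_h=0$. Otherwise form two averages $\bar\bZ,\bar\bZ'$ of $\lceil1/a_h\rceil$ fresh probes each, and set
\[
\bT_h=\frac1{\pi_h}\sum_{l\le k}\frac{c_{klh}}{1+\mathbb I\{k=l\}}
\big(\bP_k\bar\bZ\bar\bZ'^T\bP_l+\bP_l\bar\bZ'\bar\bZ^T\bP_k\big).
\]
\State \Return the sum $\hat\bG$ of the $K+1$ averages.
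\end{algorithmic}
\end{algorithm}

\paragraph{Fitting a configuration.} For symmetric $\bX$, let $\|\bX\|_\diamond$ be the minimum of $\|\bX_1\|_\bA+(d/\delta)\|\bX_2\|$ over symmetric decompositions $\bX=\bX_1+\bX_2$. Solve the convex program
\begin{equation}\label{e:fit}
\hat\bX\in\arg\min\big\{\tr(\bP_0\bX):\ \bX\succeq0,\ \|\bX-\hat\bG\|_\diamond\le c_0\delta\big\}.
\end{equation}
The \textit{candidate} obtained from $\hat\bG$ is $[\hat\bX]_d$, or $0$ if the program is infeasible.

\begin{algorithm}[H]
\caption{MultilevelEmbed$(d,\eps,\alpha)$}\label{a:embed}
\begin{algorithmic}[1]
\State Put $\delta_s=2^{s-1}\eps$, and let $S\ge0$ be least with $\delta_S\ge1/2$. Start from $\tilde\bG=0$. Perform steps 2 and 3 with $\delta=\delta_s$ for $s=S,S-1,\dots,0$.
\State Let $N_0=C_2d(n_*+d\log L)/\delta^2$. Obtain $\lceil C_3(s+\log(2/\alpha))\rceil$ candidates from independent runs of Gram$(\tilde\bG,\delta,N_0)$. A run that would exceed $C_3N_0$ calls is stopped and gives the candidate $0$.
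\State Look for a candidate within $\beta$-distance $2\delta/3$ of more than half of the candidates and within $3\delta$ of $\tilde\bG$. If there is one, it replaces $\tilde\bG$.
\State \Return $\hat\bpsi\in\R^{n\times d}$ with $\hat\bpsi\hat\bpsi^T=n\tilde\bG$.
\end{algorithmic}
\end{algorithm}
Step 3 is the usual median device in a metric space; see \citet{hsu16}.

\section{Theoretical results}\label{s:results}
We make one assumption throughout. It holds for normalized text embeddings, and after rescaling for any finite response space.

\begin{assumption}\label{as}
Every $F_{ij}$ is supported in the unit ball of $\R^p$.
\end{assumption}

In particular $\|\bY_j\|_F\le1$ and $\tr\bG\le1$. Our first result applies to every collection of models, whatever its rank or spectrum.

\begin{theorem}\label{t:upper}
Let $1\le d\le n$ and $\eps,\alpha\in(0,1]$. For all $M$ and $p$, Algorithm~\ref{a:embed} uses at most
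\[
C\,\frac{d\,(n+d\log L+L^6)}{\eps^2}\,\log\frac2\alpha
\]
responses. Its output satisfies $\E\,\ell(\hat\bpsi,\bpsi)^2\le\eps^2+C\tau_d^2$, and $\ell(\hat\bpsi,\bpsi)\le\eps+C\tau_d$ with probability at least $1-\alpha$.
\end{theorem}

The Frobenius norm dominates the spectral norm, so this also bounds the error studied by \citet{ach25}. Neither constant rank nor a lower bound on $\lambda_d(\bB)$ is needed to recover the perspectives.

Call a procedure \textit{$(d,\eps)$-accurate} if $\E\,\ell(\hat\bpsi,\bpsi)^2\le\eps^2$ for every collection satisfying Assumption~\ref{as} and $\tau_d\le\eps^2$. For $d=n$ the latter condition is vacuous. Let $N_{\rm ad}(n,d,\eps)$ be the least budget with which a $(d,\eps)$-accurate procedure exists for every $M$ and $p$. Define $N_{\rm non}$ in the same way for non-adaptive procedures. Call $(m,r)$ \textit{sufficient} if a balanced $(d,\eps)$-accurate procedure with these parameters exists for every $M$ and $p$. Let $N_{\rm bal}$ be the least value of $nmr$ over sufficient pairs.

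The remaining theorems hold in the range
\begin{equation}\label{e:range}
0<\eps\le\eps_0,\qquad n\ge\log^6(1/\eps),\qquad 1\le d\le n,
\end{equation}
where $\eps_0$ is a universal constant. The main result is that Algorithm~\ref{a:embed} is optimal.

\begin{theorem}\label{t:main}
In the range \eqref{e:range},
\[
N_{\rm ad}(n,d,\eps)\asymp\frac{nd+d^2\log\log(1/\eps)}{\eps^2}.
\]
The lower bound holds even if the responses lie in $\{-1,0,1\}$ and $\operatorname{rank}(\bB)\le d$.
\end{theorem}

Next we settle the trade-off between queries and replicates.

\begin{theorem}\label{t:bal}
In the range \eqref{e:range}, put
\[
m_*(r)=\frac d{\eps^2}+\frac{d^2}{nr^2\eps^4}.
\]
If $r\ge2$ and $m\ge Cm_*(r)$, then $(m,r)$ is sufficient. If $(m,r)$ is sufficient, then $m\ge cm_*(r)$. Consequently
\[
N_{\rm bal}(n,d,\eps)\asymp\frac{nd}{\eps^2}+\frac{n^{1/2}d^{3/2}}{\eps^3},
\]
and this order is attained with $m\asymp d/\eps^2$ and $r\asymp1+\eps^{-1}\sqrt{d/n}$.
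\end{theorem}

Thus two replicates are optimal, even among adaptive procedures, when $\eps\ge\sqrt{d/n}$. When $\eps$ is much smaller than $\sqrt{d/n}$, no choice of $(m,r)$ is optimal, whatever estimator is used. Most of the loss, but not all of it, can be recovered without adaptivity.

\begin{theorem}\label{t:non}
In the range \eqref{e:range},
\[
c\,\frac{nd+d^2\log(1/\eps)}{\eps^2}\le N_{\rm non}(n,d,\eps)\le C\,\frac{nd\log(1/\eps)}{\eps^2}.
\]
In particular, with no assumption on the rank $(d=n)$,
\[
N_{\rm bal}\asymp\frac{n^2}{\eps^3},\qquad
N_{\rm non}\asymp\frac{n^2\log(1/\eps)}{\eps^2},\qquad
N_{\rm ad}\asymp\frac{n^2\log\log(1/\eps)}{\eps^2}.
\]
\end{theorem}

\section{Discussion}\label{s:disc}
For an embedding of fixed dimension, order $\eps^{-2}$ responses per model are necessary and sufficient in the range \eqref{e:range}. This number does not grow with the number of models, the size of the query pool or the dimension of the responses. A coarse picture of a large collection is best obtained from many queries with two replicates each. A fine picture, such as one that separates close variants of a base model, calls for unequal replication. The iterated logarithm is due to the randomness of the responses: for deterministic models, the proof of Theorem~\ref{t:bal} shows that $Cnd/\eps^2$ responses suffice for every $d$.

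Several questions remain. When $n<\log^6(1/\eps)$, Theorem~\ref{t:upper} still applies, but we do not claim that its term $L^6$ is sharp. The bounds of Theorem~\ref{t:non} differ by up to a logarithm when $d\ll n$. Our loss averages over the models, and the optimal cost of controlling the worst single perspective is not determined here. Finally, these are worst-case rates. We have not optimized the constants or tested the method numerically.

\section{Appendix}\label{s:app}
Section~\ref{s:pf} derives the theorems from the propositions of Section~\ref{s:props} and the lemmas of Section~\ref{s:lems}. Results quoted from the literature are stated in Section~\ref{s:known}.

\subsection{Proofs of presented results}\label{s:pf}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:upper}}]
The budget follows from $\sum_s(s+1)4^{-s}<\infty$. The first pilot is good, because $\beta(0,\bG)\le1$.

Consider a stage $s$ with a good pilot and $\tau_d\le c_0\delta_s$, and condition on the past. By Proposition~\ref{p:gram} and Markov's inequality, with probability at least $3/4$ a run is not stopped and has $\|\hat\bG-\bG\|_\diamond\le\|\hat\bG-\bG\|_\bA\le c_0\delta_s$. By Proposition~\ref{p:fit}, its candidate is then within $\delta_s/3$ of $\bG$. By Hoeffding's inequality, more than half of the candidates have this property, except with probability $\alpha8^{-s}/64$. Call that exceptional event a failure.

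If there is no failure, each of these candidates passes the test of step 3. Any candidate that passes is within $2\delta_s/3$ of one of them, and so within $\delta_s$ of $\bG$. The next pilot is therefore good.

Whatever happens, stage $s'$ moves the pilot by at most $3\delta_{s'}$. Hence, if the pilot entering stage $s$ is good, the final error is at most $2\delta_s+3\sum_{s'\le s}\delta_{s'}\le8\delta_s$. Apply this at the first stage that fails or has $c_0\delta_s<\tau_d$. If no stage fails, which has probability at least $1-\alpha$, the error is at most $\max(\eps/2,8\tau_d/c_0)$. Moreover,
\[
\E\,\ell^2\le\frac{\eps^2}4+C\tau_d^2+\sum_{s\ge0}\frac{8^{-s}}{64}(8\delta_s)^2\le\eps^2+C\tau_d^2 .\qedhere
\]
\end{proof}

\paragraph{Common construction for the lower bounds.}
We specify $\bar n\le n/2$ \textit{base models} with responses in $\{-1,0,1\}$. The collection consists of $b=\lfloor n/(2\bar n)\rfloor$ copies of each base model, $b$ copies of its negative, and further models that always answer $0$. Calls to the last kind carry no information and are ignored.

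Let $\mathbf m_j\in\R^{\bar n}$ hold the base means on query $j$, and let $\Gam=M^{-1}\sum_j\mathbf m_j\mathbf m_j^T$. The collection is already centered. Hence $\bG=(2b/n)\bV\Gam\bV^T$ for a known $\bV$ with orthonormal columns, and $1/(2\bar n)\le2b/n\le1/\bar n$. By Theorem~\ref{k:bw}, the estimator $\hat\Gam=\bV^T\hat\bpsi\hat\bpsi^T\bV/(2b)$ satisfies
\begin{equation}\label{e:base}
\beta(\hat\Gam,\Gam)^2\le2\bar n\,\ell(\hat\bpsi,\bpsi)^2,\qquad\text{and}\qquad
\tau_d^2\le\beta(\Gam,[\Gam]_d)^2/\bar n .
\end{equation}
Throughout, $D$ is the largest power of two not exceeding $\min(d,n/4)$, so $D>d/8$. Also $\bU$ is a $D\times D$ orthogonal matrix with entries $\pm D^{-1/2}$, $n'=D\lfloor n/(4D)\rfloor\in(n/8,n/4]$, and $\eta=100\eps$.

In the \textit{Gaussian experiment} with covariance $\Sig$, the queries carry independent vectors $\by_j\sim N(0,\Sig)$ in $\R^{\bar n}$. A call to base model $i$ on query $j$ returns $y_{ji}$ plus fresh $N(0,1)$ noise. When $\bar n=D$ we express $\by_j$ and $\Sig$ in the basis formed by the columns of $\bU$. A call then returns $\bu^T\by_j$ plus noise, where all entries of $\bu$ are $\pm D^{-1/2}$. In that case $x_j$ denotes the number of calls on query $j$ divided by $D$, so $\sum_jx_j\le N/D$.

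\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
The upper bound is Theorem~\ref{t:upper} with accuracy $\eps/2$ and $\alpha=1$. For the lower bound, suppose that budget $N$ suffices. All collections used here have rank at most $D\le d$.

\textit{The term $nd/\eps^2$.} We use Assouad's method in its adaptive form, as in \citet{arias13}. Take $\bar n=2n'$ and $M=D$. Let the base models give $\pm1$ responses whose matrix of means is $\sqrt D\,\bF_{\Om}$, with $\bF_{\Om}$ as in Lemma~\ref{l:signs}. Then $\Gam=\bF_{\Om}\bF_{\Om}^T$. By \eqref{e:base} and that lemma, the $n'D$ signs in $\Om$ can be estimated with an expected fraction of errors at most $1/8$.

By the chain rule, the Kullback--Leibler divergence caused by flipping one sign is at most $C\eta^2$ times the expected number of calls to the corresponding base model and query. Its average over the signs is at most $C\eta^2N/(n'D)$. Theorem~\ref{k:assouad} gives $N\ge cnd/\eps^2$.

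\textit{The term $d^2\log\log(1/\eps)/\eps^2$.} If $d<\log^3(1/\eps)$, this term is dominated by the first, so assume the contrary. Take $\bar n=D$. Let $K$ now be the largest power of two not exceeding $\frac12\log_2(1/\eps)$, and split the coordinates into $K$ blocks of size $\kappa=D/K$. Let $\Lam$ be diagonal, with value $\lambda_k=2^{k-K}\eps$ on block $k=1,\dots,K$. Then $\lambda_1\ge\eps^{3/2}$.

For $l<k$, let $\bar I_{kl}$ be the Fisher information for $\Sigma_{ab}$, averaged over $a$ in block $k$, $b$ in block $l$, and the prior of Lemma~\ref{l:bayes}. Lemmas~\ref{l:gauss} and~\ref{l:bayes}, with the convexity of $1/x$, give
\begin{equation}\label{e:vt}
4D\eps^2\ge c\sum_{l<k}\frac{\kappa^2}{\lambda_k\bar I_{kl}+D/\lambda_l}.
\end{equation}
By Proposition~\ref{p:fisher},
\[
\lambda_k\bar I_{kl}\le C\,\E\sum_jx_j\min(1,\lambda_kx_j)\min\Big(1,\frac1{\lambda_lx_j}\Big)+\frac{CNe^{-c\kappa}}{\lambda_l}.
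\]
Fix $u=k-l\ge1$. For every $x>0$,
\[
\sum_l\min(1,\lambda_{l+u}x)\min\big(1,1/(\lambda_lx)\big)\le u+4 .
\]
Indeed, at most $u$ indices have $\lambda_lx<1<\lambda_{l+u}x$, and the others form two geometric series. We also have $\kappa\ge cD^{2/3}\ge c\log^2(1/\eps)$, so the factor $e^{-c\kappa}$ is at most $\lambda_1/D$ when $\eps_0$ is small. With $N'=N+D^2\eps^{-3/2}$, it follows that
\[
\sum_{l=1}^{K-u}\big(\lambda_{l+u}\bar I_{l+u,l}+D/\lambda_l\big)\le CuN'/D .
\]
Applying convexity in \eqref{e:vt} for each $u\le K/2$ yields
\[
4D\eps^2\ge c\sum_{u\le K/2}\frac{\kappa^2(K-u)^2D}{uN'}\ge\frac{cD^3\log K}{N'} .
\]
Thus $N'\ge cD^2\eps^{-2}\log K$. For small $\eps_0$, the term $D^2\eps^{-3/2}$ is less than half of the right side, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:bal}}]
\textit{Sufficiency.} Run Algorithm~\ref{a:embed} with accuracy $\eps/2$ and $\alpha=1$, but replace each run of Gram by the following, with no stopping rule. Take $m'$ unused draws among the $m$ sampled queries. For each draw, estimate its matrix $\bY$ by sample means over two disjoint sets of $r'=\lfloor r/2\rfloor$ replicates. This gives $\bY+\bE$ and $\bY+\bE'$. Let $\hat\bG$ be the symmetric part of the average of $(\bY+\bE)(\bY+\bE')^T$.

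Then $\hat\bG-\bG=\bX_1+\bX_2$, where $\bX_2$ is the symmetric part of the average of $\bE\bE'^T$. The matrix $\bX_1$ is the symmetric part of an average of independent centered copies of $\bY\bY^T+\bY\bE'^T+\bE\bY^T$. Since $\|\bE\|_F,\|\bE'\|_F\le2$, for a good pilot \eqref{e:norm} and Lemma~\ref{l:pilot} give
\[
\E\|\bX_1\|_\bA^2\le C\tr(\bA^{-1}\bG)/m'\le Cd/m' .
\]
Now condition on the queries and fix unit vectors $\bu,\bv$. The vector $\bE^T\bu$ is a sum of independent centered vectors, with norm bounds whose squares sum to at most $4/(nr')$. By Theorem~\ref{k:conc}(i), the variables $\langle\bE^T\bu,\bE'^T\bv\rangle$ have subexponential norm at most $C/(nr)$. They are centered and independent across draws. Theorem~\ref{k:conc}(ii), with a union bound over $1/4$-nets of size $9^n$ for $\bu$ and $\bv$, gives
\[
\|\bX_2\|\le\frac Cr\Big(\frac1{\sqrt{nm'}}+\frac1{m'}\Big)
\]
with probability at least $7/8$. So $m'=\lceil C(d/\delta^2+d^2/(nr^2\delta^4))\rceil$ ensures $\|\hat\bG-\bG\|_\diamond\le c_0\delta$ with probability at least $3/4$. This is all that the error analysis in Theorem~\ref{t:upper} needs. Over all stages and runs, at most $Cm_*(r)$ draws are used.

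\textit{Necessity.} We let $M\to\infty$, so the $m$ sampled queries are distinct except with vanishing probability. This changes total variation distances by $o(1)$.

First take $\bar n=2n'$, so that $b=1$, and let $\Sig_{\Om}=\bF_{\Om}\bF_{\Om}^T$. This matrix has rank at most $d$ and diagonal entries at most $C\eps^2\le\eps^{3/2}$. By Lemmas~\ref{l:gauss} and~\ref{l:signs}, the signs can be estimated in the Gaussian experiment with an expected fraction of errors at most $1/8$. The rescaled sample means are sufficient statistics, and they are $m$ independent $N(0,\bI+2r\Sig_{\Om})$ vectors. For covariances $\bS,\bS'\succeq\bI$, the symmetrized Gaussian divergence is
\[
\tfrac12\tr\big(\bS^{-1}(\bS-\bS')\bS'^{-1}(\bS-\bS')\big)\le\tfrac12\|\bS-\bS'\|_F^2 .
\]
One flip changes one entry of $\bF_{\Om}$ by $2\eta/\sqrt D$, in a column of norm at most $C\eps\sqrt{n/D}$. So it changes $\Sig_{\Om}$ by at most $C\eps^2\sqrt n/D$ in Frobenius norm. Theorem~\ref{k:assouad} gives $mr^2\eps^4n/D^2\ge c$.

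Next take $\bar n=D$ and uniform signs $\omega_1,\dots,\omega_D$. Independently give each query type $a\in\{1,\dots,D\}$ with probability $\rho_a=(1+\eta\omega_a)/(4D)$, and type $0$ otherwise. On type $a\ge1$, the base models answer with the $a$-th column of $\sqrt D\,\bU$. On type $0$ they answer $0$. Then $\bU^T\Gam\bU/D$ is the diagonal matrix of type frequencies, which converge to the $\rho_a$. By \eqref{e:base} and Theorem~\ref{k:bw}(iii), the vector $(\sqrt{\rho_a})_a$ can be estimated with mean squared error at most $3\eps^2$.

The two possible values of $\sqrt{\rho_a}$ differ by at least $\eta/(2\sqrt D)$. Rounding therefore gives an expected fraction of wrong signs at most $48\eps^2/\eta^2<1/8$. The data are a function of $m$ independent types, for which one flip has divergence at most $Cm\eta^2/D$. Theorem~\ref{k:assouad} gives $m\ge cD/\eps^2$.

Together the two bounds give $m\ge cm_*(r)$. Minimizing $nr\,m_*(r)$ over $r$ gives the last assertion.
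\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:non}}]
For the upper bound, run Algorithm~\ref{a:embed} with accuracy $\eps/2$, $\alpha=1$, all $\pi_h$ replaced by $1$, $N_0=C_2dn_*/\delta^2$, and no stopping rule. The calls then depend neither on the pilots nor on the responses. The last part of Proposition~\ref{p:gram} and the proof of Theorem~\ref{t:upper} give the required accuracy with $CLdn_*/\eps^2$ calls.

For the lower bound, Theorem~\ref{t:main} supplies the term $nd/\eps^2$, which dominates when $D=1$. Let $D\ge2$, $\bar n=D$ and $\Lam=\lambda\bI$ with $\lambda\le\eps$. Lemmas~\ref{l:gauss} and~\ref{l:bayes} and the last part of Proposition~\ref{p:fisher} give
\[
\lambda\,\E\sum_j\min(x_j,1/\lambda)^2+D/\lambda\ge cD/\eps^2 .
\]
If $\lambda\ge C\eps^2$, the second term on the left can be dropped after halving $c$. The law of $(x_j)$ does not depend on $\lambda$, because the procedure is non-adaptive. Sum over the dyadic $\lambda\in[C\eps^2,\eps]$ and use $\sum_\lambda\lambda\min(x,1/\lambda)^2\le4x$. This gives $4N/D\ge cD\eps^{-2}\log(1/\eps)$.
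\end{proof}

\subsection{Proofs of supporting propositions}\label{s:props}

\begin{proposition}\label{p:gram}
Suppose that the pilot is good and $N_0\ge2n_*/\delta^2$. Then Algorithm~\ref{a:gram} makes at most $CN_0$ calls in expectation, and
\[
\E\|\hat\bG-\bG\|_\bA^2\le Cd(n_*+d\log L)/N_0 .
\]
If every $\pi_h$ is replaced by $1$, it makes at most $CLN_0$ calls and $\E\|\hat\bG-\bG\|_\bA^2\le Cdn_*/N_0$.
\end{proposition}

\begin{proof}
Let $\bY=\bY_j$ for a uniform $j$. For the analysis, suppose that this query is screened at all levels; this does not change the law of any $\bT_h$. Since $\sum_hc_{klh}=1$, and the probes in step 3 are fresh, $\E\hat\bG=\bG$. From \eqref{e:coef},
\begin{equation}\label{e:key}
c_{klh}\le\frac{\pi_h}{\nu[l,k]},\qquad\text{and}\qquad c_{klh}\ne0\ \text{ implies }\ J_l\le h\le\max(k,J_l).
\end{equation}

\textit{Sizes of the blocks.} Put
\[
y_l=\|\bP_l\bY\|_F^2,\qquad u_k=\|\bA^{-1/2}\bP_k\bY\|_F^2,\qquad t_k=\tr(\bA^{-1}\bP_k).
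\]
Let $e_l=\E y_l/a_l$ for $l<K$, and $e_K=0$. We have $a_0t_0\le d$, and $a_kt_k\le d_k$ for $k\ge1$. Also $y_l/a_l\le2u_l$ for $1\le l<K$. Hence Lemma~\ref{l:pilot} and \eqref{e:nu} give
\begin{equation}\label{e:sizes}
\sum_k\E u_k\le9d,\quad a_kt_k\le12d\nu_k,\quad e_0\le8n_*,\quad
\sum_{l\ge1}e_l\le18d,\quad\sum_lw_l\le Cn_* .
\end{equation}

Let $\mathcal V$ be the event of Lemma~\ref{l:screen}. Given the query, it fails with probability at most $4^{-K}$. On $\mathcal V$ we have $y_l\le4w_la_{J_l}$. If $J_l<K$, this is because block $l$ is not flagged at level $J_l+1$. If $J_l=K$, it is because $y_l\le1\le w_la_K$. Also, on $\mathcal V$, either $J_l=l$ or $w_la_{J_l}\le2y_l$. Since $2^{J_l-l}\le2^K$ always,
\begin{equation}\label{e:J}
w_l\,\E\,2^{J_l-l}\le2w_l+2e_l .
\end{equation}

\textit{Cost.} Since $\sqrt{w_*}\ge L^2$ and $1/a_h\ge w_*/2$, screening at levels $h,\dots,K$ takes at most $C/(La_h)$ calls. Level $h$ draws at most $2N_0a_h$ queries. So all screening takes at most $CN_0$ calls.

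Step 3 takes at most $CN_0\sum_h\E\pi_h$ calls in expectation. In the definition of $\pi_h$, the $l$-th sum is at most $\nu_h$ unless $J_l=h$, in which case it is $\nu[l,J_l]\le2\nu_l2^{J_l-l}$. Therefore, by \eqref{e:J},
\[
\sum_h\E\pi_h\le1+4\sum_l\nu_l(1+e_l/w_l)\le C .
\]
The last step uses \eqref{e:sizes}, $w_0=n_*$, and $\nu_l/w_l\le1/(12d)$ for $l\ge1$.

\textit{Variance.} Distinct blocks are orthogonal for $\|\cdot\|_\bA$. By \eqref{e:norm}, the probe bound \eqref{e:probe} below, and \eqref{e:key},
\[
\E\|\hat\bG-\bG\|_\bA^2\le\sum_h\frac{\E\|\bT_h\|_\bA^2}{N_0a_h}
\le\frac2{N_0}\sum_{l\le k}\frac1{\nu[l,k]}\,\E\sum_hc_{klh}\,(u_k+a_ht_k)\Big(\frac{y_l}{a_h}+d_l\Big).
\]
On $\mathcal V$, whenever $c_{klh}\neq0$, the product of the last two factors is at most $5w_l(u_k+a_kt_k+a_{J_l}t_k)$. Off $\mathcal V$ it is at most $2\cdot4^Kw_l(u_k+a_kt_k)$. Hence
\begin{equation}\label{e:var}
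\E\|\hat\bG-\bG\|_\bA^2\le\frac C{N_0}\sum_{l\le k}\frac{w_l}{\nu[l,k]}\big(\E u_k+a_kt_k+t_k\E a_{J_l}\big).
\end{equation}
For $l<k$ we have $\nu_l/\nu[l,k]\le\log(\nu[l,k]/\nu[l+1,k])$, and these logarithms telescope. Since $\nu_0\ge1/12$, and $w_l\le12(Kw_*+d)\nu_l$ for $l\ge1$, we obtain for every $k$
\[
\sum_{l\le k}\frac{w_l}{\nu[l,k]}\le12n_*+12(Kw_*+d)\Big(1+\log\frac1{\nu_k}\Big)\le C(n_*+d\log L).
\]
By \eqref{e:sizes}, the first two terms in \eqref{e:var} thus contribute at most $Cd(n_*+d\log L)/N_0$. For the third term,
\[
t_ka_{J_l}=a_kt_k\,2^{l-k}2^{J_l-l}\le12d\,\nu[l,k]\,2^{l-k}2^{J_l-l}.
\]
Summing over $k\ge l$ and using \eqref{e:J} bounds its contribution by $(Cd/N_0)\sum_l(w_l+e_l)\le Cdn_*/N_0$.

If all $\pi_h=1$, the cost is at most $C(K+1)N_0$. Since $c_{klh}^2\le c_{klh}$, inequality \eqref{e:var} then holds without the divisor $\nu[l,k]$. The last claim follows from $\sum_lw_l\le Cn_*$.
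\end{proof}

\begin{proposition}\label{p:fit}
If the pilot is good, $\tau_d\le c_0\delta$ and $\|\hat\bG-\bG\|_\diamond\le c_0\delta$, then $\beta([\hat\bX]_d,\bG)\le\delta/3$.
\end{proposition}

\begin{proof}
The matrix $\bG$ is feasible in \eqref{e:fit}. So $\bE=\hat\bX-\bG$ satisfies $\|\bE\|_\diamond\le2c_0\delta$ and $\tr(\bP_0\bE)\le0$. Let $\bS$ be symmetric, with rank at most $4d$ and $\|\bS\|\le2$. Then
\[
|\langle\bS,\bX_1\rangle|\le\sqrt{2\tr(\bS\bA\bS)}\,\|\bX_1\|_\bA,\qquad|\langle\bS,\bX_2\rangle|\le8d\|\bX_2\|,
\]
the first by Cauchy--Schwarz. As $\tr(\bS\bA\bS)\le\tr(\bS\tilde\bG\bS)+16\delta^2$, this gives
\begin{equation}\label{e:test}
|\langle\bS,\bE\rangle|\le Cc_0\delta\Big(\sqrt{\tr(\bS\tilde\bG\bS)}+\delta\Big).
\end{equation}

We first use the standard argument for trace minimization \citep[cf.][]{recht10}. Let $\bPi$ project onto $\ker\tilde\bG\cap\ker[\bG]_d$. Then $\tr(\bPi\bG)\le\tau_d^2$, and $\bP_0-\bPi$ is a projection of rank at most $d$ that annihilates $\tilde\bG$. By \eqref{e:test}, $\tr(\bPi\bE)\le-\langle\bP_0-\bPi,\bE\rangle\le Cc_0\delta^2$. Hence
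\begin{equation}\label{e:tail}
\tr(\bPi\hat\bX)+\tr(\bPi\bG)\le Cc_0\delta^2 .
\end{equation}

Let $0<t\le\delta^2/n$ and $\bF=(\bG+t\bI)^{1/2}$. The matrix $\bT=\bF^{-1}(\bF(\hat\bX+t\bI)\bF)^{1/2}\bF^{-1}$ is positive definite, and $\bT\bF^2\bT=\hat\bX+t\bI$. Thus
\[
x:=\|(\bT-\bI)\bF\|_F\ge\beta(\hat\bX+t\bI,\bG+t\bI).
\]
Put $\bS=(\bT+\bI)^{-1}(\bT-\bI)$. It is symmetric, $\|\bS\|\le1$, $\|\bS\bF\|_F\le x$, and
\[
\langle\bS,\bE\rangle=\tr\big(\bF\bS(\bT^2-\bI)\bF\big)=x^2 .
\]
The matrix $\bS'=\bS-\bPi\bS\bPi$ has rank at most $4d$ and norm at most $2$, and it agrees with $\bS$ on the range of $\tilde\bG$. By Theorem~\ref{k:bw}(i),
\[
\sqrt{\tr(\bS'\tilde\bG\bS')}\le\|\bS\bF\|_F+\beta(\tilde\bG,\bG+t\bI)\le x+3\delta .
\]
Apply \eqref{e:test} to $\bS'$, and bound $\langle\bPi\bS\bPi,\bE\rangle$ by \eqref{e:tail}. This gives $x^2\le Cc_0\delta(x+\delta)$, so $x\le C\sqrt{c_0}\,\delta$. Letting $t\to0$ gives the same bound for $\beta(\hat\bX,\bG)$. Finally, by Theorem~\ref{k:bw}(ii),
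\[
\beta([\hat\bX]_d,\bG)\le\beta([\bG]_d,\hat\bX)+\beta(\hat\bX,\bG)\le\tau_d+2\beta(\hat\bX,\bG)\le\delta/3
\]
when $c_0$ is small enough.
\end{proof}

\begin{proposition}\label{p:fisher}
Consider any procedure with budget $N$ in the Gaussian experiment with $\bar n=D$. Let $\Sig\succeq\Lam/2$, where $\Lam$ is diagonal with entries in $(0,1]$. Let $I_{ab}$ be the Fisher information for the off-diagonal parameter $\Sigma_{ab}=\Sigma_{ba}$. Suppose that $\Lam$ takes the values $\lambda_k\ge\lambda_l$ on two disjoint blocks $k,l$ of $\kappa$ coordinates each. With $f(x)=\min(x,1/\lambda_k)\min(x,1/\lambda_l)$,
\[
\frac1{\kappa^2}\sum_{a\in k,\,b\in l}I_{ab}\le C\,\E\sum_jf(x_j)+\frac{CNe^{-c\kappa}}{\lambda_k\lambda_l}.
\]
If the procedure is non-adaptive and $\Lam=\lambda\bI$, then $I_{ab}\le8\,\E\sum_j\min(x_j,1/\lambda)^2$.
\end{proposition}

\begin{proof}
Condition on the seed. The $\by_j$ are independent and identically distributed, so we may number the queries in order of first use. Only $j\le N$ then matter.

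\textit{The score.} For a given transcript, the likelihood factorizes over queries exactly as if the calls had been fixed in advance. Hence, given the history at any time, the $\by_j$ are independent Gaussian vectors with precisions $\Sig^{-1}+\bR_j$. Here $\bR_j$ is the sum of $\bu\bu^T$ over the calls made so far on query $j$. Each diagonal entry of $\bR_j$ equals the number of those calls divided by $D$, whichever models were called.

Let $\bv_j=\Sig^{-1}\by_j$, and let $\bz_j$ be its posterior mean. Its posterior covariance is $\Sig^{-1}-\bQ_j$, where
\[
\bQ_j=\Sig^{-1}-\Sig^{-1}(\Sig^{-1}+\bR_j)^{-1}\Sig^{-1}=\bR_j-\bR_j(\Sig^{-1}+\bR_j)^{-1}\bR_j .
\]
So $0\preceq\bQ_j\preceq\Sig^{-1}$ and $\bQ_j\preceq\bR_j$. At the end of the experiment,
\begin{equation}\label{e:Q}
(\bQ_j)_{aa}\le\min(x_j,2/\Lambda_{aa}).
\end{equation}
The score of $\by_j$ for $\Sigma_{ab}$ is $v_{ja}v_{jb}-(\Sig^{-1})_{ab}$. The score of the transcript is the sum of the posterior means of these, namely $\sum_j(z_{ja}z_{jb}-(\bQ_j)_{ab})$. As functions of time, the summands are martingales starting from zero, and each call changes only one of them. They are therefore orthogonal:
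\begin{equation}\label{e:I}
I_{ab}=\sum_j\E\big(z_{ja}z_{jb}-(\bQ_j)_{ab}\big)^2 .
\end{equation}
For a non-adaptive procedure, $\bz_j\sim N(0,\bQ_j)$. The $j$-th term is then at most $2(\bQ_j)_{aa}(\bQ_j)_{bb}$, which proves the last claim.

\textit{Adaptive stopping.} Fix $j$ and drop it from the notation. Let $\bz_k,\bz_l$ be the two blocks of $\bz$. By \eqref{e:Q}, $\sum_{a\in k,b\in l}Q_{ab}^2\le4\kappa^2f(x)$. In view of \eqref{e:I}, it remains to show that
\begin{equation}\label{e:goal}
\E\|\bz_k\|^2\|\bz_l\|^2\le C\kappa^2\,\E f(x)+C\kappa^2e^{-c\kappa}/(\lambda_k\lambda_l).
\end{equation}
Let $\bz',\bQ'$ be the processes stopped after $\lceil D/\lambda_k\rceil$ calls on this query. Let $\mathcal E$ be the event that the query receives more calls than that, and put $\theta=8\kappa/\lambda_k$. Off $\mathcal E$ we have $\bz=\bz'$. On $\mathcal E$ we use $\|\bz_k\|^2\le\theta+(\|\bz_k\|^2-\theta)_+$ and $2\theta\|\bz_l'\|^2\le\theta^2+\|\bz'_l\|^4$. In both cases,
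\[
\|\bz_k\|^2\|\bz_l\|^2\le\|\bz_k'\|^4+\|\bz_l'\|^4+\theta^2\mathbb I_{\mathcal E}+2\theta\|\bz_l-\bz_l'\|^2+(\|\bz_k\|^2-\theta)_+\|\bz_l\|^2 .
\]

The martingale $\bz$ has conditionally Gaussian increments and predictable covariation $\bQ$. Since $Q'_{aa}\le2\min(x,1/\lambda_k)$ for all $a$, Theorem~\ref{k:conc}(iii) gives $\E(z_a')^4\le C\E(Q'_{aa})^2\le C\E f(x)$. So the first two terms have expectation at most $C\kappa^2\E f(x)$.

On $\mathcal E$ we have $f(x)=\min(x,1/\lambda_l)/\lambda_k\ge\lambda_k^{-2}$. So the third term is at most $64\kappa^2f(x)$. For the fourth,
\[
\theta\,\E\|\bz_l-\bz_l'\|^2=\theta\sum_{b\in l}\E(Q_{bb}-Q'_{bb})
\le2\kappa\theta\,\E\big[\min(x,1/\lambda_l)\mathbb I_{\mathcal E}\big]\le16\kappa^2\E f(x).
\]
By Cauchy--Schwarz and conditional Jensen, the last term has expectation at most
\[
\big(\E(\|\bv_k\|^2-\theta)_+^2\big)^{1/2}\big(\E\|\bv_l\|^4\big)^{1/2}.
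\]
The variable $\|\bv_k\|^2$ is stochastically at most $(2/\lambda_k)\chi^2_\kappa$, and similarly for $l$. Chernoff's bound gives $\E(\chi_\kappa^2-4\kappa)_+^2\le Ce^{-c\kappa}$. This proves \eqref{e:goal}.
\end{proof}

\subsection{Proofs of Lemmas}\label{s:lems}

\begin{lemma}\label{l:pilot}
For a good pilot, $\tr(\bP_0\bG)\le4\delta^2$ and $\tr(\bA^{-1}\bG)\le9d$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{k:bw}(i) with $\bS=\bP_0$ and with $\bS=\bA^{-1/2}$. Use $\bP_0\tilde\bG=0$, $\tr(\bA^{-1}\tilde\bG)\le d$ and $\|\bA^{-1/2}\|\le\sqrt d/\delta$.
\end{proof}

\begin{lemma}\label{l:screen}
Screen a fixed query $j$ at all levels, and let $y_l=\|\bP_l\bY_j\|_F^2$. With probability at least $1-4^{-K}$, the following holds for all $l<h\le K$. If block $l$ is flagged at level $h$, then $y_l\ge w_la_h/2$. If it is not, then $y_l\le2w_la_h$.
\end{lemma}
\begin{proof}
Averaging over the random model in a probe and using $\|\mathbf x\|\le1$ gives, for all fixed $\bS$ and $\bV$,
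\begin{equation}\label{e:probe}
\E\|\bS\bZ\|_F^2\le\|\bS\|_F^2,\qquad\E\langle\bV,\bZ\rangle^2\le\|\bV\|_F^2 .
\end{equation}
So for independent averages of $t$ probes, $\langle\bP_l\bar\bZ,\bP_l\bar\bZ'\rangle$ has mean $y_l$ and variance at most $2y_l/t+d_l/t^2$. Put $\theta=w_la_h$. By \eqref{e:nu}, $t\ge C_1\sqrt{w_l}/\theta$, and the variance is at most $2y_l\theta/C_1+\theta^2/C_1^2$.

If $y_l\notin[\theta/2,2\theta]$ and $C_1$ is large, Chebyshev's inequality shows that one pair falls on the wrong side of $\theta$ with probability at most $1/4$. The majority is then wrong with probability at most $e^{-C_1L/8}$. Take a union bound over $(l,h)$ and use $K\le CL$.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $\eps_0$ be small and let $M$ be sufficiently large in terms of $n$ and $\eps$. A $(d,\eps)$-accurate procedure yields a procedure in the Gaussian experiment, making the corresponding calls to base models, such that $\E\beta(\hat\Sig,\Sig)^2\le4\bar n\eps^2$ whenever
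\begin{itemize}
\item[(a)] $\bar n\le d$ and $\|\Sig\|\le2\eps$, or
\item[(b)] $\operatorname{rank}\Sig\le d$ and $\max_i\Sigma_{ii}\le\eps^{3/2}$.
\end{itemize}
In case (a), accuracy is needed only for collections of rank at most $d$.
\end{lemma}
\begin{proof}
Give the original procedure the sign of each Gaussian observation. Conditionally on the $\by_j$, it then faces base models with means $2\Phi(y_{ji})-1$, where $\Phi$ is the standard normal distribution function. We have $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le|y|^3$. So, with $\Sig_M=M^{-1}\sum_j\by_j\by_j^T$,
\[
\beta\big(\Gam,\tfrac2\pi\Sig_M\big)^2\le R:=\frac1M\sum_{i,j}y_{ji}^6,\qquad
\E R\le15\bar n\max_i\Sigma_{ii}^3\le120\bar n\eps^3 .
\]
As $M\to\infty$, both $\operatorname{Var}R$ and $\E\beta(\Sig_M,\Sig)^2$ tend to zero uniformly in $\Sig$.

In case (a), $\tau_d=0$. In case (b), \eqref{e:base} gives $\tau_d^2\le R/\bar n$, whose mean is at most $15\eps^{9/2}\le\eps^4/2$. Hence $\tau_d\le\eps^2$ with probability $1-o(1)$. We may assume that $\ell\le3$ always, since replacing $\hat\bpsi$ by $0$ when $\|\hat\bpsi\|_F^2>4n$ cannot increase the loss. Thus $\E\ell^2\le\eps^2+o(1)$ in both cases. For $\hat\Sig=\frac\pi2\hat\Gam$, the triangle inequality and \eqref{e:base} give
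\[
\E\beta(\hat\Sig,\Sig)^2\le\tfrac\pi2\,\bar n\big(\sqrt2\,\eps+11\eps^{3/2}+o(1)\big)^2\le4\bar n\eps^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:bayes}
Let $\Lam\succ0$ be a $D\times D$ diagonal matrix, $D\ge2$. There is a prior supported on $\{\Lam/2\preceq\Sig\preceq2\Lam\}$ under which every procedure in the Gaussian experiment satisfies
\[
\E\beta(\hat\Sig,\Sig)^2\ge c\sum_{a<b}\frac1{\max(\Lambda_{aa},\Lambda_{bb})\,\E I_{ab}+D/\min(\Lambda_{aa},\Lambda_{bb})}.
\]
\end{lemma}
\begin{proof}
Write $\Sig=\Lam^{1/2}(\bI+\bTh)\Lam^{1/2}$, with $\bTh$ symmetric and zero on the diagonal. Let $\varphi$ be the density under which the $\Theta_{ab}$, $a<b$, are independent $N(0,\sigma^2)$. By Theorem~\ref{k:conc}(iv), we can take $\sigma^2=c/D$ so that $\E_\varphi\|\bTh\|\le1/4$. The function $\chi=(1-2\|\bTh\|)_+$ is $2$-Lipschitz in each coordinate, and $\E_\varphi\chi^2\ge1/4$. Take the prior density proportional to $\varphi\chi^2$. Its Fisher information for $\Theta_{ab}$ is at most
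\[
4\,\E_\varphi\big(2\partial_{ab}\chi-\Theta_{ab}\chi/\sigma^2\big)^2\le CD .
\]
Theorem~\ref{k:vt} gives $\E(\hat\Sigma_{ab}-\Sigma_{ab})^2\ge\big(\E I_{ab}+CD/(\Lambda_{aa}\Lambda_{bb})\big)^{-1}$ for every estimator.

Replace $\hat\Sig$ by a $\beta$-nearest point of the support of the prior, which at most doubles its error. Choose factors with $\|\hat\bF-\bF\|_F=\beta(\hat\Sig,\Sig)$, and let $\bar\bF=(\hat\bF+\bF)/2$. Then $\|\Lam^{-1/2}\bar\bF\|\le\sqrt2$ and
\[
\hat\Sig-\Sig=\bar\bF(\hat\bF-\bF)^T+(\hat\bF-\bF)\bar\bF^T .
\]
By \eqref{e:norm}, $\|\hat\Sig-\Sig\|_{\Lam}^2\le8\beta(\hat\Sig,\Sig)^2$. Summing the entrywise bounds completes the proof.
\end{proof}

\begin{lemma}\label{l:signs}
Let $\boldsymbol\Xi$ be the $n'\times D$ matrix formed by stacking copies of $\sqrt D\,\bU$, and let $\Om$ be a uniformly random $n'\times D$ sign matrix. For a large universal constant $C_4$, put
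\[
\bF_{\Om}=\frac\eta{\sqrt D}\begin{bmatrix}C_4\boldsymbol\Xi\\ \Om\end{bmatrix}.
\]
If $\E\beta(\hat\Sig,\bF_{\Om}\bF_{\Om}^T)^2\le8n'\eps^2$, then $\Om$ can be estimated from $\hat\Sig$ with an expected fraction of wrong signs at most $1/8$.
\end{lemma}
\begin{proof}
Pad $\bF_{\Om}$ and a factor $\hat\bF$ of $\hat\Sig$ to equal width. Denote their upper and lower halves by subscripts $0$ and $1$. The matrix $\bF_0$ is known, and $\boldsymbol\Xi^T\boldsymbol\Xi=n'\bI$. By Theorem~\ref{k:conc}(iv), $\bF_1^T\bF_1\preceq\bF_0^T\bF_0$ with probability at least $9/10$.

Let $\bW$ attain $\beta=\|\hat\bF\bW-\bF_{\Om}\|_F$, and let $\hat\bW$ be an orthogonal matrix minimizing $\|\hat\bF_0\hat\bW-\bF_0\|_F$. The triangle inequality gives $\|\bF_0(\bW^T\hat\bW-\bI)\|_F\le2\beta$. On the event above, the same holds with $\bF_1$ in place of $\bF_0$. Hence $\|\hat\bF_1\hat\bW-\bF_1\|_F\le3\beta$.

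Estimate $\Om$ by the signs of the first $D$ columns of $\hat\bF_1\hat\bW$. Each wrong sign contributes at least $\eta^2/D$ to the squared error. So the expected fraction of wrong signs is at most $1/10+72\eps^2/\eta^2<1/8$.
\end{proof}

\subsection{Key results used from other papers}\label{s:known}

\begin{known}[see \citealp{bhatia19}]\label{k:bw}
The quantity $\beta$ does not depend on the choice of factors. It is a continuous metric on positive semidefinite matrices. The following properties are immediate from its definition and the Eckart--Young theorem.
\begin{itemize}
\item[(i)] $\big|\sqrt{\tr(\bS\bX\bS^T)}-\sqrt{\tr(\bS\bX'\bS^T)}\big|\le\beta(\bS\bX\bS^T,\bS\bX'\bS^T)\le\|\bS\|\,\beta(\bX,\bX')$.
\item[(ii)] $[\bX]_d$ is a $\beta$-nearest matrix to $\bX$ of rank at most $d$, and $\beta(\bX,[\bX]_d)^2=\tr(\bX-[\bX]_d)$.
\item[(iii)] $\sum_a(\sqrt{X_{aa}}-\sqrt{X'_{aa}})^2\le\beta(\bX,\bX')^2$.
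\end{itemize}
\end{known}

\begin{known}[Assouad's lemma; \citealp{tsy09}]\label{k:assouad}
Let the law of the data be indexed by a uniformly random sign vector. Let $v$ be the average total variation distance between laws whose indices differ in one sign. Every estimator has an expected fraction of wrong signs at least $(1-v)/2$. By Pinsker's inequality, $2v^2$ is at most the corresponding average Kullback--Leibler divergence.
\end{known}

\begin{known}[van Trees inequality; \citealp{gill95}]\label{k:vt}
Consider a smooth parametric model with Fisher information $I_a(\theta)$ for the coordinate $\theta_a$, and a compactly supported Lipschitz prior density $q$. Every estimator satisfies
\[
\E(\hat\theta_a-\theta_a)^2\ge\Big(\E I_a+\int(\partial_aq)^2/q\Big)^{-1}.
\]
\end{known}

\begin{known}\label{k:conc}
The following inequalities hold.
\begin{itemize}
\item[(i)] \citep{pinelis94} Independent centered Euclidean vectors with $\|\mathbf x_i\|\le b_i$ satisfy $\mathbb P(\|\sum_i\mathbf x_i\|>t)\le2\exp(-t^2/(2\sum_ib_i^2))$.
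\item[(ii)] (Bernstein; \citealp{ver18}) A sum of $m$ independent centered variables of subexponential norm at most $b$ exceeds $Cb(\sqrt{mt}+t)$ in absolute value with probability at most $2e^{-t}$.
\item[(iii)] \citep{burk73} A real martingale $z$ starting from zero, with predictable variation $Q$, satisfies $\E z^4\le C(\E Q^2+\sum_t\E(z_t-z_{t-1})^4)$. In particular, $\E z^4\le C\E Q^2$ if its increments are conditionally Gaussian.
\item[(iv)] \citep{ver18} An $a\times b$ matrix of independent uniform signs or standard normal variables has expected spectral norm at most $C(\sqrt a+\sqrt b)$. The same holds for a symmetric matrix with zero diagonal and such entries above the diagonal.
\end{itemize}
\end{known}

\end{document}
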